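\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Prp}{\mathcal{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\KB}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cl}{\mathfrak{M}}
\newcommand{\tw}{\mathrel|\joinrel\sim}
\newcommand{\typ}{{\bullet}}
\newcommand{\lm}{\trianglelefteq}
\newcommand{\Mod}{\mathit{Mod}}
\newcommand{\Cn}{\mathit{Cn}}
\newcommand{\Th}{\mathit{Th}}
\newcommand{\after}{\mathrel{\mathsf{after}}}
\newcommand{\Ls}{\Lambda_{\mathrm{s}}}
\newcommand{\Lh}{\Lambda_{\mathrm{h}}}
\newcommand{\Lg}{\Lambda_{\mathrm{g}}}
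\newcommand{\PNP}{\mathrm{P}^{\mathrm{NP}}}

\title{On the Existence and Uniqueness of Single-Model Entailment for Propositional Logics of Typicality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rational closure says what follows from a set of defeasible conditionals, and LM-entailment extends it to Propositional Typicality Logic (PTL). Both select a minimal ranked model. We show that this choice is forced by postulates that do not mention minimality, and we determine how far it can be extended. We consider all languages of Boolean combinations of propositional conditionals that contain the conditionals and are closed under substitution. One of them has the expressive power of PTL. Such a language has a consequence operator satisfying Inclusion, Cumulativity, Single Model, Conditional Strict Entailment and invariance under renaming of atoms if and only if it is expressible in one of three explicit, pairwise incomparable languages. If the operator is also unaffected by conservative extensions of the vocabulary, then it is unique, and it is LM-entailment. We obtain in particular representation theorems for rational closure and for LM-entailment in PTL. The same boundary governs complexity: entailment from LM-minimal models is in $\PNP$ for the languages expressible in one of the three, and is $\Pi^p_2$-complete for all the others.
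\end{abstract}

\section{Introduction}\label{sec:intro}

Propositional Typicality Logic (PTL)~\cite{BMV12} has an operator $\typ$ that picks out the most typical situations satisfying a sentence. It shares its ranked semantics with the defeasible conditionals of Kraus, Lehmann and Magidor (KLM)~\cite{KLM90,LM92}, but it can say more. Besides ``typical penguins do not fly'', it expresses ``typical penguins are typical non-fliers''. Other extensions of the conditional language allow one to deny that birds typically fly~\cite{BP98}, or to form arbitrary Boolean combinations of conditionals~\cite{PCM20}.

For conditionals, the standard account of entailment is rational closure~\cite{LM92,Pearl90}. Booth, Casini, Meyer and Varzinczak~\cite{BCMV19} proved that its characteristic properties cannot all be retained in PTL. They proposed several replacements. One of these, \emph{LM-entailment}, is given by a single ranked model and retains all of their postulates but one. They asked whether their forms of entailment are captured by representation theorems, and whether they can be computed by classical entailment checks. Their work also raises two more basic questions. \emph{Which} languages support a well-behaved entailment given by a single ranked model? And when there is one, is there any freedom in choosing it?

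In this paper we answer both questions for every language of Boolean combinations of propositional conditionals that contains the conditionals and is closed under substitution. We keep four postulates from~\cite{BCMV19}: Inclusion, Cumulativity, Single Model and Conditional Strict Entailment. We add \emph{Renaming}, which says that the names of atoms do not matter, and call an operator satisfying these five \emph{coherent}. The main results are as follows.

\begin{enumerate}
\item \emph{Existence} (Theorem~\ref{thm:exist}). Up to expressive power, exactly three languages are maximal among those with a coherent operator. The first expresses negated conditionals. The second is PTL extended with a positive reference to equally typical situations. The third lets constraints on abnormal situations depend freely on what is normally the case.
\item \emph{Uniqueness} (Theorem~\ref{thm:unique}). In every language, a coherent operator that is unaffected by conservative extensions of the vocabulary, such as abbreviations, is LM-entailment. For PTL and for the conditionals there is also a characterisation over a fixed vocabulary, with Renaming strengthened to invariance under invertible substitutions (Theorem~\ref{thm:ptl}). This solves the representation problem of~\cite{BCMV19} for LM-entailment.
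\item \emph{Complexity} (Theorem~\ref{thm:complexity}). Entailment from LM-minimal models reduces to polynomially many classical checks if the language has a coherent operator. It is $\Pi^p_2$-complete otherwise.
\end{enumerate}

None of the postulates refers to rational closure or to an ordering of models. The presumption that things are as typical as possible, which is usually built into the definition of entailment, comes out here as a consequence.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:three} presents the three languages, and Section~\ref{sec:post} the postulates. Sections~\ref{sec:exist}, \ref{sec:unique} and~\ref{sec:complexity} treat existence, uniqueness and complexity. Section~\ref{sec:sense} returns to the impossibility result of Booth et al.\ and shows that each postulate in the characterisation for PTL is needed. Related work is discussed in Section~\ref{sec:related}, and Section~\ref{sec:concl} concludes. The proofs omitted from Sections~\ref{sec:three} and~\ref{sec:complexity} are in the appendices.

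\section{Logical preliminaries}\label{sec:prelim}

We assume an infinite supply of atoms. A \emph{vocabulary} $\Prp$ is a finite non-empty set of atoms, and $\U_\Prp$, or just $\U$, is its set of valuations. We identify a set of valuations with a propositional sentence defining it, and a valuation $v$ with $\{v\}$.

\subsection{Ranked interpretations and conditionals}

A \emph{ranked interpretation} is a sequence $R=(R_0,\dots,R_{n-1})$, $n\geq1$, of disjoint non-empty subsets of $\U$, its \emph{layers}. We put $R_i=\emptyset$ for $i\geq n$, and write $R_{<i}$ and $R_{\leq i}$ for the corresponding unions of layers. The \emph{rank} $R(v)$ is $i$ if $v\in R_i$. Valuations in no layer have rank $\infty$ and are called \emph{impossible}. For propositional $\alpha$, let $R(\alpha)$ be the least rank of an $\alpha$-valuation, with $\min\emptyset=\infty$. The \emph{truncations} of $R$ are the interpretations $R[t]=(R_0,\dots,R_{t-1})$, $1\leq t\leq n$. Any function $\U\to[0,\infty]$ with some finite value \emph{induces} a ranked interpretation, whose layers are the sets on which it takes its finite values, in increasing order.

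We write $R\Vdash\alpha\prec\beta$ if $R(\alpha)<R(\beta)$, and $R\Vdash\alpha\preceq\beta$ if $R(\alpha)\leq R(\beta)$. Thus $\alpha\prec\bot$ says that $\alpha$ is possible, $\bot\preceq\alpha$ that it is impossible, and $\alpha\preceq\top$ that it meets the bottom layer. The \emph{conditional} $\alpha\tw\beta$ holds in $R$ if the possible $\alpha$-valuations of least rank all satisfy $\beta$. We use two abbreviations for conditionals:
\[
\Box\alpha\ :=\ \neg\alpha\tw\bot,\qquad\qquad \alpha\after\beta\ :=\ \alpha\vee\beta\tw\neg\alpha .
\]
The first says that every possible valuation satisfies $\alpha$. The second says that every possible $\alpha$-valuation has a $\beta$-valuation strictly below it. Conditionals and comparisons are Boolean combinations of each other:
\begin{align}
\alpha\tw\beta\ &\equiv\ \big(\alpha\prec(\alpha\wedge\neg\beta)\big)\vee\big(\bot\preceq(\alpha\wedge\neg\beta)\big),\label{eq:cond}\\
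\alpha\prec\beta\ &\equiv\ (\beta\after\alpha)\wedge\neg(\alpha\tw\bot).\nonumber
\end{align}

\subsection{Languages, and Propositional Typicality Logic}

Boolean combinations of conditionals form the logic BKLM~\cite{PCM20}. A \emph{substitution} replaces atoms by propositional sentences.

\begin{definition}[Language]
A \textbf{language} is a set $\Lambda$ of BKLM sentences that contains every conditional and is closed under substitution. Its sentences over $\Prp$ form the set $\Lambda_\Prp$. A \textbf{knowledge base} is a set $\KB\subseteq\Lambda_\Prp$, and $\Mod(\KB)$ is the set of ranked interpretations over $\Prp$ satisfying it. We say that $\Lambda$ is \textbf{expressible in} $\Lambda'$ if, for every $\Prp$, every sentence of $\Lambda_\Prp$ has the same models as some subset of $\Lambda'_\Prp$.
\end{definition}

A knowledge base is \emph{satisfiable} if it has a model. Every knowledge base is equivalent to a finite subset of itself, since there are finitely many interpretations over $\Prp$.

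The sentences of PTL are built from atoms by Boolean connectives and $\typ$, with arbitrary nesting. They are evaluated at the possible valuations of an interpretation: $\typ\chi$ holds at $v$ if $\chi$ holds at $v$ and at no valuation of lower rank. An interpretation satisfies a PTL sentence if the sentence holds at all its possible valuations. In PTL the conditional $\alpha\tw\beta$ is written $\typ\alpha\to\beta$, and $\Box\alpha$ is equivalent to $\alpha$. Proposition~\ref{prop:ptl} will show that PTL has the same expressive power as a language in the above sense.

\subsection{LM-minimality}

Following~\cite{BCMV19}, let $R\lm S$ if $R=S$, or if $R_i\supsetneq S_i$ for the least $i$ with $R_i\neq S_i$. This is a partial order. If $R\leq S$ pointwise, then $R\lm S$. The \emph{LM-minimum} of $\KB$ is the least element of $\Mod(\KB)$ in this order, if there is one. In that case $\KB$ \emph{LM-entails} the sentences true in its LM-minimum. For a satisfiable set of conditionals, the LM-minimum exists and the conditionals true in it form the rational closure~\cite[Section~2.2]{BCMV19}.

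\section{The entailment problem beyond conditionals}\label{sec:three}

Rational closure has been extended to negated conditionals~\cite{BP98} and to PTL~\cite{BCMV19}, in each case by selecting one model. One might hope for a common extension. The next example shows the obstacle.

\begin{example}\label{ex:clash}
Let $\KB$ say that exactly one of the atoms $a,b,c,d$ holds, and that
\[
c\after a,\qquad \typ c\to\typ(b\vee c),\qquad d\after b,\qquad \typ d\to\typ(a\vee d),\qquad \neg(c\vee d\tw\bot).
\]
So if $c$ is possible, then $a$ is more typical than $c$ and $b$ is not. For $d$ the roles of $a$ and $b$ are reversed. One model has the two layers $a$ and $c$, and another has the layers $b$ and $d$. Exchanging $a$ with $b$ and $c$ with $d$ leaves $\KB$ unchanged up to equivalence, but no model gives $a$ and $b$ the same rank. Any selection of a single model must therefore depend on the names of the atoms.
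\end{example}

Whether this obstacle can arise in a language turns out to depend on two ways of combining models.

\begin{definition}[Merges and joins]
A \textbf{spacing} of $R$ is a function $v\mapsto f(R(v))$, where $f:\mathbb N\to[0,\infty)$ is strictly increasing, $f(0)=0$, and $f(\infty)=\infty$. A \textbf{merge} of $R$ and $S$ is the interpretation induced by the pointwise minimum of a spacing of $R$ and a spacing of $S$.

Suppose that $R_i=S_i$ for all $i<k$, and that $R_k$ and $S_k$ are non-empty. The \textbf{$k$-join} of $R$ and $S$ is $(R_0,\dots,R_{k-1},R_k\cup S_k)$.
\end{definition}

A merge depends only on the relative order of the values involved, so it can always be obtained from integer spacings. The joins of $R$ with itself are its truncations.

\begin{definition}[The three languages]\label{def:three}
Let $\alpha,\beta,\gamma,\delta,\eta,\zeta$ range over propositional sentences.
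\begin{itemize}
\item A \textbf{support rule} has the form
\[(\beta\prec\alpha)\vee(\gamma\preceq\alpha)\vee(\eta\prec\bot)\vee(\zeta\preceq\top).\]
\item A \textbf{history rule} has the form $\psi\to(\gamma\preceq\alpha)$, where $\psi$ is a Boolean combination of comparisons $\beta\prec(\alpha\vee\delta)$, all with this same $\alpha$.
\item A \textbf{guarded rule} has the form $(\alpha\preceq\top)\to(\gamma\preceq\top)$, or the form
\[\psi\wedge(\top\prec\alpha)\ \to\ (\beta\prec\alpha)\vee(\gamma\preceq\alpha)\vee(\eta\prec\bot),\]
where $\psi$ is a Boolean combination of comparisons $\delta\preceq\top$.
\end{itemize}
The languages $\Ls$, $\Lh$ and $\Lg$ consist of the conditionals together with the support, history and guarded rules, respectively.
\end{definition}

The antecedent of a history rule describes the layers strictly below the typical $\alpha$-valuations. The antecedent of a guarded rule describes the bottom layer. The negated conditional $\neg(\alpha\tw\beta)$ amounts to $\alpha\prec\bot$ together with $(\alpha\wedge\neg\beta)\preceq\alpha$, and both are equivalent to support rules.

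\begin{proposition}\label{prop:pres}
A set of ranked interpretations over $\Prp$ is definable
\begin{enumerate}
\item by support rules iff it is closed under merges;
\item by history rules iff it is closed under $k$-joins for every $k\geq 0$;
\item by guarded rules iff it is closed under $0$-joins and under merges of interpretations with the same bottom layer.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:pres}.
\end{proof}

By~\eqref{eq:cond}, a conditional is equivalent to a support rule and to a history rule. Its models are therefore closed under all merges and joins, and the proposition describes exactly what $\Ls$, $\Lh$ and $\Lg$ can express.

To locate PTL, let the \emph{prohibition} $(L_0,\dots,L_{k-1};v)$ exclude the interpretations that begin with the layers $L_0,\dots,L_{k-1}$ and have $v$ in layer $k$.

\begin{proposition}\label{prop:ptl}
Over any vocabulary, the same sets of interpretations are definable by PTL knowledge bases, by sets of prohibitions, and by sets of history rules with $\gamma=\bot$.
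\end{proposition}
\begin{proof}
See Appendix~\ref{app:ptl}.
\end{proof}

What $\Lh$ adds to PTL is the ability to demand a companion of equal rank. For instance, for distinct valuations $u$ and $v$, the comparison $u\preceq v$ holds in $(\{u,v\})$ and fails in $(\{v\})$, which no set of prohibitions can achieve.

\begin{proposition}\label{prop:incomp}
None of $\Ls$, $\Lh$ and $\Lg$ is expressible in another.
\end{proposition}
\begin{proof}
Let $z,a,b,c$ be the four valuations of two atoms. We apply Proposition~\ref{prop:pres}.

The sentence $a\prec\bot$ is expressible in $\Ls$. It holds in $(z,a)$ and fails in the $0$-join $(z)$.

The sentence $(a\prec c)\to(\bot\preceq c)$ is expressible in $\Lh$. It holds in $(z,a)$ and $(z,c)$, and fails in their merge $(z,a,c)$.

The sentence $(a\preceq\top)\wedge(\top\prec c)\to(\bot\preceq c)\vee(b\prec\bot)$ is expressible in $\Lg$. It holds in $(a,c,b)$ and fails in the $1$-join $(a,c)$. It also holds in $(a)$ and $(z,c)$, and fails in their merge $(\{a,z\},c)$.
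\end{proof}

\section{Postulates for entailment}\label{sec:post}

A \emph{consequence operator} on $\Lambda$ assigns a set $\Cn_\Prp(\KB)\subseteq\Lambda_\Prp$ to each vocabulary $\Prp$ and each $\KB\subseteq\Lambda_\Prp$. By convention an unsatisfiable knowledge base entails everything. We omit $\Prp$ when it is clear. The first four postulates are taken from~\cite{BCMV19}, whose numbering we keep.\footnote{Booth et al.\ also admit an interpretation with no possible valuation, which satisfies everything. Allowing it in {\bf P6} changes none of our theorems. It can be treated as a truncation of length $0$, and Lemma~\ref{lem:diagram}(b) then excludes it wherever this matters.}

\begin{description}
\item[P1] $\KB\subseteq\Cn(\KB)$. \hfill(Inclusion)
\item[P2] If $\KB\subseteq\KB'\subseteq\Cn(\KB)$, then $\Cn(\KB')=\Cn(\KB)$. \hfill(Cumulativity)
\item[P6] If $\KB$ is satisfiable, there is a ranked interpretation $R$ such that $\Cn(\KB)$ is the set of sentences true in $R$. \hfill(Single Model)
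\item[P9] If $\KB$ is a set of conditionals, then $\Box\alpha\in\Cn(\KB)$ iff $\Box\alpha$ holds in every model of $\KB$. \hfill(Conditional Strict Entailment)
\end{description}

For the language of conditionals, {\bf P6} amounts to the KLM rationality properties~\cite{LM92}. Postulate {\bf P9} says that defaults do not create hard facts. To these we add that the names of the atoms carry no information.

\begin{description}
\item[P11] For every permutation $s$ of $\Prp$, we have $\sigma\in\Cn_\Prp(\KB)$ iff $s\sigma\in\Cn_\Prp(s\KB)$. \hfill(Renaming)
\end{description}

\begin{definition}[Coherence]
An operator is \textbf{coherent} if it satisfies {\bf P1}, {\bf P2}, {\bf P6}, {\bf P9} and {\bf P11}.
\end{definition}

For uniqueness we need one postulate that relates different vocabularies.

\begin{description}
\item[P12] Let $\Prp\subseteq\Prp'$, and let $\tau$ be a propositional sentence over $\Prp'$ such that every valuation of $\Prp$ extends to one satisfying $\tau$. Then, for $\KB\subseteq\Lambda_\Prp$,\\ $\Cn_{\Prp'}(\KB\cup\{\Box\tau\})\cap\Lambda_\Prp=\Cn_\Prp(\KB)$. \hfill(Conservativity)
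\end{description}

With $\tau=\top$, this says that unused atoms are harmless. With $\tau=(q\leftrightarrow\alpha)$ for a new atom $q$, it says that abbreviations are harmless. When the vocabulary is fixed, as in~\cite{BCMV19}, we use the following strengthening of Renaming instead. A substitution is \emph{invertible} if the map it determines on $\U$ is a permutation. Every permutation of $\U$ arises in this way.

\begin{description}
\item[P11'] For every invertible substitution $s$ over $\Prp$, we have $\sigma\in\Cn_\Prp(\KB)$ iff $s\sigma\in\Cn_\Prp(s\KB)$. \hfill(Symmetry)
\end{description}

These postulates, and the next two lemmas, apply equally to PTL. Fix a coherent operator. Distinct interpretations differ on some conditional $u\after v$, so {\bf P6} determines a unique interpretation $F(\KB)$ for each satisfiable $\KB$. By {\bf P1}, it is a model of $\KB$.

\begin{lemma}\label{lem:choice}
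If $\Mod(\KB')\subseteq\Mod(\KB)$ and $F(\KB)\Vdash\KB'$, then $F(\KB')=F(\KB)$.
\end{lemma}
\begin{proof}
Both $F(\KB)$ and $F(\KB')$ satisfy $\KB\cup\KB'$. By {\bf P2}, $\Cn(\KB)=\Cn(\KB\cup\KB')=\Cn(\KB')$.
\end{proof}

In particular, $F(\KB)$ depends only on $\Mod(\KB)$. Say that $F$ \emph{respects} a permutation $g$ of $\U$ if $F(\KB)$ is invariant under $g$ whenever the set $\Mod(\KB)$ is. It follows from {\bf P11} that $F$ respects every permutation that comes from a renaming. Under {\bf P11'} it respects all permutations.

For an interpretation $R$ with $n$ layers, define the set of conditionals
\[
\D_R:=\{\neg R_{<i}\tw R_i\mid 0\leq i\leq n\}.
\]
Every truncation of $R$ satisfies $\D_R$.

\begin{lemma}\label{lem:diagram}
\begin{enumerate}
\item[(a)] A model of $\D_R$ whose rank function is constant on each layer of $R$ is a truncation of $R$.
\item[(b)] Suppose that the permutations that fix $R$ and are respected by $F$ act transitively on each layer of $R$. If $R\Vdash\KB$ and $F(\KB)\Vdash\D_R$, then $F(\KB)=R$.
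\end{enumerate}
\end{lemma}
\begin{proof}
(a) If such a model begins with $R_0,\dots,R_{i-1}$, then its next layer is contained in $R_i$. By constancy, that layer is $R_i$ or is empty. The claim follows by induction.

(b) The set $\Mod(\D_R)$ is invariant under every permutation fixing $R$. So $F(\D_R)$ is constant on the layers of $R$, and is a truncation of $R$ by~(a). By {\bf P9}, every valuation possible in $R$ is possible in $F(\D_R)$. Hence $F(\D_R)=R$. Two applications of Lemma~\ref{lem:choice} now give $F(\KB)=F(\KB\cup\D_R)=F(\D_R)$.
\end{proof}

The next lemma does not involve $F$. It provides a way to meet the last hypothesis of~(b).

\begin{lemma}\label{lem:merge}
Let $R$ be the LM-minimum of $\KB$, and suppose that every merge of $R$ and $M$ is a model of $\KB$. Then $R\leq M$ pointwise, and $M\Vdash\D_R$.
\end{lemma}
\begin{proof}
The merge $N$ induced by $\min(R,M)$ satisfies $N\leq\min(R,M)$ pointwise. Thus $N\lm R$, so $N=R$ and $R\leq M$.

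Let $w$ be a valuation of least $M$-rank outside $R_{<i}$, and suppose $j=M(w)$ is finite. Then $j\geq R(w)\geq i$, and $j=0$ if $i=0$. Space $R$ by adding $j-i$ to all ranks from $i$ upwards, and take the minimum with $M$. The result agrees with $R$ on $R_{<i}$, is at least $j$ elsewhere, and equals $j$ on $R_i\cup\{w\}$. So some model of $\KB$ begins with $R_0,\dots,R_{i-1}$ and has $w$ in its next layer. As $R$ is the LM-minimum, $w\in R_i$.
\end{proof}

\subsection{Sets of worlds}\label{sec:worlds}

Let $W$ be a finite non-empty set, whose elements we call \emph{worlds}. Take a vocabulary $\Prp_W$ of fresh atoms $p_w$, $w\in W$, and identify $w$ with the valuation in which only $p_w$ is true. An interpretation is \emph{on $W$} if it satisfies $\Box W$. Every permutation of $W$ comes from a renaming. In particular, the transitivity hypothesis of Lemma~\ref{lem:diagram}(b) holds for every interpretation on $W$.

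A map $\pi:W\to\U_\Prp$ determines the substitution $p\mapsto p^\pi:=\bigvee\{p_w\mid \pi(w)\Vdash p\}$. We write $\sigma^\pi$ and $\KB^\pi$ for its results. For $M$ on $W$, let $\pi M$ be the interpretation induced by $u\mapsto\min\{M(w)\mid\pi(w)=u\}$. For every comparison $\sigma$, and hence for every BKLM sentence,
\begin{equation}\label{eq:transfer}
M\Vdash\sigma^\pi\quad\text{iff}\quad\pi M\Vdash\sigma .
\end{equation}
The \emph{restriction} of an interpretation to a smaller vocabulary is defined in the same way, from the map that forgets the other atoms. It satisfies the same BKLM sentences over the smaller vocabulary.

For a non-empty set $\cl$ of interpretations on $W$, let $\Th(\cl)$ be the set of sentences of $\Lambda_{\Prp_W}$ true throughout $\cl$. Then $F(\Th(\cl))$ is on $W$. Since $\Lambda$ is closed under substitution, $F(\Th(\cl))$ is invariant under every permutation of $W$ that maps $\cl$ to itself.

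\section{Existence}\label{sec:exist}

We can now say exactly which languages have a coherent operator.

\begin{theorem}\label{thm:exist}
For every language $\Lambda$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\Lambda$ has a coherent consequence operator;
\item[(ii)] $\Lambda$ is expressible in $\Ls$, in $\Lh$ or in $\Lg$;
\item[(iii)] every satisfiable knowledge base in $\Lambda$ has an LM-minimum.
\end{enumerate}
When these conditions hold, LM-entailment is coherent.
\end{theorem}

\begin{proof}
\emph{(ii) implies (iii).} As $\Mod(\KB)$ is finite, it suffices to find a model below any two $\lm$-incomparable models $R$ and $S$. Let $k$ be the first index at which they differ. Neither of $R_k$ and $S_k$ contains the other. Both their $k$-join and the merge induced by $\min(R,S)$ begin with $R_0,\dots,R_{k-1},R_k\cup S_k$, so both lie below $R$ and $S$. By Proposition~\ref{prop:pres}, one of the two is a model of $\KB$. For $\Lg$ we take the join if $k=0$ and the merge otherwise.

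\emph{(iii) implies (i).} LM-entailment clearly satisfies {\bf P1}, {\bf P6} and {\bf P11'}. It satisfies {\bf P2} because the least element of a set is least in every subset containing it. The models of a set of conditionals are closed under merges. By Lemma~\ref{lem:merge}, a valuation possible in one of them is possible in the LM-minimum, which gives {\bf P9}.

\emph{(i) implies (ii).} The idea is to present the operator with two mirror-image models that share $k$ layers and then diverge, and to see how far it follows them.

Fix $k\geq0$ and $n\geq1$. Let $W$ be the union of disjoint blocks $Z_i$ ($i<k$), $X_j$ and $Y_j$ ($j<n$), each of size $n$. Put
\begin{align*}
M^X&=(Z_0,\dots,Z_{k-1},X_0,\dots,X_{n-1}),\\
M^Y&=(Z_0,\dots,Z_{k-1},Y_0,\dots,Y_{n-1}),\\
N&=(Z_0,\dots,Z_{k-1},X_0\cup Y_0,\dots,X_{n-1}\cup Y_{n-1}),
\end{align*}
and let $T=F(\Th(\{M^X,M^Y\}))$. Both $M^X$ and $M^Y$ satisfy $\D_N$, so $T$ does too. Also, $T$ is invariant under permutations within blocks, and under a permutation exchanging each $X_j$ with $Y_j$. By Lemma~\ref{lem:diagram}(a), $T$ is a truncation of $N$. If it had at most $k$ layers, it would be a proper truncation of $M^X$, contrary to Lemma~\ref{lem:diagram}(b). Hence
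\[
T=N[k+t(k,n)]\qquad\text{for some } t(k,n)\in\{1,\dots,n\}.
\]
Closure under substitution and~\eqref{eq:transfer} give, for every $\sigma\in\Lambda_\Prp$ and $\pi:W\to\U_\Prp$:
\begin{equation}\label{eq:fork}
\text{if }\pi M^X\Vdash\sigma\text{ and }\pi M^Y\Vdash\sigma,\text{ then }\pi T\Vdash\sigma.
\end{equation}
Call $k$ \emph{long} if $t(k,n)$ is unbounded as $n$ varies, and \emph{short} otherwise. Let $R$ and $S$ be models of some $\sigma\in\Lambda_\Prp$.

\smallskip
\noindent\emph{Claim 1. If $k$ is long, and $k=0$ or $R_0=S_0$, then every merge of $R$ and $S$ satisfies $\sigma$.}

Let the merge come from integer spacings $r$ and $s$. Choose $n$ so that $t(k,n)$ exceeds $|\U|$ and all finite values of $r$ and $s$. Then $n>|\U|$, so a block can be mapped onto any non-empty subset of $\U$. Let $\pi$ map $X_j$ onto $\{u\mid r(u)\leq j\}$, map $Y_j$ onto $\{u\mid s(u)\leq j\}$, and map each $Z_i$ onto $R_0$. Then $\pi M^X=R$, $\pi M^Y=S$, and $\pi T$ is the given merge. Apply~\eqref{eq:fork}.

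\smallskip
\noindent\emph{Claim 2. If $k$ is short and the $k$-join of $R$ and $S$ is defined, then it satisfies $\sigma$.}

Let $t(k,n)\leq b$ for all $n$, and take $n=b+|\U|$. Let $\pi$ map $Z_i$ onto $R_i=S_i$. For $j<b$, let it map $X_j$ onto $R_k$ and $Y_j$ onto $S_k$. For $j\geq b$, let it map $X_j$ onto $R_{\leq k+1+j-b}$ and $Y_j$ onto $S_{\leq k+1+j-b}$. Again $\pi M^X=R$ and $\pi M^Y=S$. The blocks $X_j$ and $Y_j$ with $j\geq b$ are impossible in $T$, while $X_0$ and $Y_0$ are possible. So $\pi T$ is the $k$-join. Apply~\eqref{eq:fork}.

\smallskip
Whether $k$ is long does not depend on $\sigma$. Proposition~\ref{prop:pres} therefore leaves three cases. If $0$ is long, then $\Lambda$ is expressible in $\Ls$. If every $k$ is short, it is expressible in $\Lh$. If $0$ is short and some $k\geq1$ is long, it is expressible in $\Lg$.
\end{proof}

By Proposition~\ref{prop:incomp}, each of the three languages is maximal. If we add to it any BKLM sentence that it cannot express, together with all substitution instances, no coherent operator remains.

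\section{Uniqueness}\label{sec:unique}

Theorem~\ref{thm:exist} shows that LM-entailment is available whenever any coherent operator is. We now show that, under Symmetry or Conservativity as specified below, it is the only choice.

\subsection{PTL and the conditional language}

\begin{theorem}\label{thm:ptl}
Fix a vocabulary. LM-entailment is the only consequence operator on PTL that satisfies {\bf P1}, {\bf P2}, {\bf P6}, {\bf P9} and {\bf P11'}. Rational closure is the only consequence operator on the conditionals that satisfies these postulates.
\end{theorem}
\begin{proof}
By Propositions~\ref{prop:pres} and~\ref{prop:ptl}, the models of a PTL knowledge base are closed under joins. So the first two parts of the proof of Theorem~\ref{thm:exist} show, in both settings, that LM-minima exist and that LM-entailment satisfies the postulates. Conversely, assume the postulates, and let $R$ be the LM-minimum of a satisfiable $\KB$. By {\bf P11'}, $F$ respects all permutations of $\U$.

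In the conditional language, $\Mod(\KB)$ is closed under merges. Lemma~\ref{lem:merge} gives $F(\KB)\Vdash\D_R$, and Lemma~\ref{lem:diagram}(b) gives $F(\KB)=R$.

In PTL, we first weaken $\KB$ to a knowledge base with more symmetries. We have $R\lm M$ iff $M$ obeys all the prohibitions $(R_0,\dots,R_{i-1};v)$ with $v\notin R_{\leq i}$, where $i$ ranges from $0$ to the number of layers of $R$. By Proposition~\ref{prop:ptl}, there is a PTL knowledge base $\mathcal E$ with $\Mod(\mathcal E)=\{M\mid R\lm M\}$. This set is invariant under all permutations fixing $R$, so $F(\mathcal E)$ is constant on the layers of $R$. If $F(\mathcal E)$ first differs from $R$ at index $i$, then $F(\mathcal E)_i\subsetneq R_i$, and so $F(\mathcal E)_i=\emptyset$. Thus $F(\mathcal E)$ is a truncation of $R$, and Lemma~\ref{lem:diagram}(b) gives $F(\mathcal E)=R$. Finally, $R\in\Mod(\KB)\subseteq\Mod(\mathcal E)$, so $F(\KB)=R$ by Lemma~\ref{lem:choice}.
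\end{proof}

\subsection{Arbitrary languages}

An arbitrary language need not contain a knowledge base like $\mathcal E$. We shall obtain the missing symmetry from many overlapping copies of $\KB$ itself. In the next two lemmas, $F$ comes from a coherent operator on $\Lambda$ that satisfies {\bf P12}.

\begin{lemma}\label{lem:lift}
Let $\KB\subseteq\Lambda_\Prp$ be satisfiable, let $\pi:W\to\U_\Prp$, and let $W'\subseteq W$ satisfy $\pi(W')=\U_\Prp$. Then $F(\KB^\pi\cup\{\Box W'\})$ gives each $w\in W'$ the rank that $F(\KB)$ gives to $\pi(w)$. Consequently, $F$ respects every permutation of $\U_\Prp$.
\end{lemma}
\begin{proof}
Let $T=F(\KB^\pi\cup\{\Box W'\})$, over $\Prp_W$, and let $\delta=\bigwedge_{p\in\Prp}(p\leftrightarrow p^\pi)$. Over $\Prp\cup\Prp_W$, the knowledge bases
\[
\KB\cup\{\Box(W'\wedge\delta)\}\qquad\text{and}\qquad\KB^\pi\cup\{\Box W'\}\cup\{\Box\delta\}
\]
are equivalent, so $F$ selects the same model for them. By {\bf P12} applied to the first, its restriction to $\Prp$ is $F(\KB)$. By {\bf P12} applied to the second, its restriction to $\Prp_W$ is $T$. Since it satisfies $\Box\delta$, we get $\pi T=F(\KB)$. Exchanging two worlds of $W'$ with the same image under $\pi$ preserves $\Mod(\KB^\pi\cup\{\Box W'\})$, so they have the same rank in $T$. This proves the first claim.

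For the second, take $W'=W$ and $\pi$ a bijection. A permutation of $\U_\Prp$ preserving $\Mod(\KB)$ corresponds to a renaming of $\Prp_W$ preserving $\Mod(\KB^\pi\cup\{\Box W\})$. This renaming fixes $T$, so the permutation fixes $F(\KB)$.
\end{proof}

The following lemma is the main step. It says that no layer of the selected model can be enlarged, even at the price of discarding all later layers.

\begin{lemma}\label{lem:key}
Let $Q=F(\KB)$ and $Q_k\neq\emptyset$. If $H\supseteq Q_k$ and $(Q_0,\dots,Q_{k-1},H)$ is a model of $\KB$, then $H=Q_k$.
\end{lemma}
\begin{proof}
Obtain $J$ from $Q$ by moving all of $H$ to rank $k$ and deleting any layers that become empty. Outside $H$, the interpretations $J$ and $Q$ have the same possible valuations and order them in the same way. By assumption $J[k+1]\Vdash\KB$. Let $J[m]$ be the longest truncation of $J$ that satisfies $\KB$, so that $m\geq k+1$. Partition $\U$ into
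\[
H,\qquad I=J_{<m}\setminus H,\qquad O=\U\setminus J_{<m}.
\]
Elements of $H$ have $Q$-rank at least $k$, and elements of $O$ have $Q$-rank greater than $k$. Fix $b\in Q_k$.

\smallskip
\noindent\emph{Step 1: a colouring.} Let $d=|H|$, and let $V$ be the additive group of integers modulo $2^{2d+1}$. Call $2^1,\dots,2^{2d}$ the \emph{marked} elements of $V$. Choose $c:V\to H$ so that each value is taken at exactly two marked elements, and $c(x)=b$ for all unmarked $x$. A non-zero $g\in V$ is a difference of two marked elements in at most one way. Indeed, such differences have absolute value below $2^{2d}$, and a non-zero integer $2^i-2^j$ determines $i$ and $j$. So if $x\neq x'$ are marked, then $x-g$ or $x'-g$ is unmarked. It follows that
\begin{equation}\label{eq:colour}
\text{for all $g\neq0$ and $a\in H$, some $x\in V$ has $c(x)=a$ and $c(x-g)=b$.}
\end{equation}

\noindent\emph{Step 2: overlapping copies of $Q$.} Let $W$ be the disjoint union of $V$, $I$ and $O\times V$. For $g\in V$, put $W_g=V\cup I\cup(O\times\{g\})$, and define $\pi_g:W\to\U$ by
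\[
\pi_g(x)=c(x-g)\ \ (x\in V),\qquad \pi_g(u)=u\ \ (u\in I),\qquad
\pi_g(o,h)=\begin{cases}o&\text{if }h=g,\\ b&\text{if }h\neq g.\end{cases}
\]
Then $\pi_g(W_g)=\U$. Let $Q^g$ give each $w\in W_g$ the rank $Q(\pi_g(w))$, and make all other worlds impossible. We claim that
\begin{equation}\label{eq:views}
\pi_0Q^0=Q,\qquad\qquad\pi_0Q^g=J[m]\quad\text{for }g\neq0 .
\end{equation}
The first equation is immediate. For the second, consider the $Q^g$-ranks of preimages under $\pi_0$. The only preimage of $o\in O$ is $(o,0)$, which is impossible. The only preimage of $u\in I$ has rank $Q(u)$. All preimages of $a\in H$ have rank at least $k$, and by~\eqref{eq:colour} one has rank $k$. These values induce $J[m]$.

Let $\KB^*=\Th(\{Q^g\mid g\in V\})$ and $T=F(\KB^*)$. Both $Q$ and $J[m]$ satisfy $\KB$, so~\eqref{eq:transfer} and~\eqref{eq:views} give $\KB^{\pi_0}\subseteq\KB^*$.

\smallskip
\noindent\emph{Step 3: the shape of $T$.} Let $N$ be the interpretation on $W$ that gives rank $k$ to all of $V$, rank $J(u)$ to $u\in I$, and rank $J(o)$ to each $(o,h)$.

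Each $Q^g$ satisfies $\D_N$. Its first $k$ layers are those of $N$, and its layer $k$ lies in $V=N_k$. For $i>k$, its possible worlds outside $N_{<i}$ form a copy of the layers $J_i,J_{i+1},\dots$ in their original order, so the lowest of them lie in $N_i$. Hence $T\Vdash\D_N$.

The translation $x\mapsto x+1$, $(o,h)\mapsto(o,h+1)$, which fixes $I$, sends $Q^g$ to $Q^{g+1}$. Each layer of $J$ other than $H$ lies wholly in $I$ or wholly in $O$. Permuting such a layer, simultaneously in all copies if it lies in $O$, fixes every $Q^g$. So $T$ is invariant under all these permutations. The group they generate is transitive on each layer of $N$. By Lemma~\ref{lem:diagram}(a), $T=N[t]$ for some $t$.

Now $\pi_0T=J[t]$, and this is a model of $\KB$ because $\KB^{\pi_0}\subseteq\KB^*$. The choice of $m$ gives $t\leq m$. Thus all of $O\times V$ is impossible in $T$, and $T\Vdash\Box W_0$.

\smallskip
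\noindent\emph{Step 4: comparison.} By Lemma~\ref{lem:choice}, $F(\KB^*\cup\{\Box W_0\})=T$. On the other hand, Lemma~\ref{lem:lift} gives $F(\KB^{\pi_0}\cup\{\Box W_0\})=Q^0$. As $Q^0$ satisfies $\KB^*\supseteq\KB^{\pi_0}$, Lemma~\ref{lem:choice} gives $F(\KB^*\cup\{\Box W_0\})=Q^0$. So $Q^0=T$ is constant on $V$. Hence $Q$ is constant on $c(V)=H$, and $H=Q_k$.
\end{proof}

\begin{theorem}\label{thm:unique}
Let $\Lambda$ be any language. A consequence operator on $\Lambda$ is coherent and satisfies {\bf P12} if and only if $\Lambda$ is expressible in $\Ls$, $\Lh$ or $\Lg$ and the operator is LM-entailment.
\end{theorem}
\begin{proof}
For the ``if'' direction, only {\bf P12} remains to be checked. Given $S$ over $\Prp$, let $S^\tau$ give each $\tau$-valuation of $\Prp'$ the $S$-rank of its restriction, and make all other valuations impossible. Let $R$ be the LM-minimum of $\KB$. Then $R^\tau$ is a model of $\KB\cup\{\Box\tau\}$. If $M$ is another, with restriction $S$, then $R\lm S$ and $S^\tau\leq M$ pointwise. So $R^\tau\lm S^\tau\lm M$. Thus $R^\tau$ is the LM-minimum of $\KB\cup\{\Box\tau\}$, and its restriction is $R$.

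Conversely, take a coherent operator satisfying {\bf P12}. By Theorem~\ref{thm:exist}, $\Lambda$ is expressible in one of the three languages, and each satisfiable $\KB$ has an LM-minimum $R$. Suppose $Q=F(\KB)$ differs from $R$, first at index $k$. Then $Q_k\subsetneq R_k$. By Lemmas~\ref{lem:lift} and~\ref{lem:diagram}(b), $Q$ does not satisfy $\D_R$. So $Q$ is not a truncation of $R$, and $Q_k\neq\emptyset$.

By Proposition~\ref{prop:pres}, either all merges of $R$ and $Q$ are models of $\KB$, or their $k$-join is. In the first case, Lemma~\ref{lem:merge} gives $Q\Vdash\D_R$, a contradiction. In the second, $(Q_0,\dots,Q_{k-1},R_k)$ is a model of $\KB$, contradicting Lemma~\ref{lem:key}.
\end{proof}

\section{Complexity}\label{sec:complexity}

When a knowledge base has no LM-minimum, one can still reason from all of its $\lm$-minimal models. For a fixed language $\Lambda$, let $\textsc{MinEnt}(\Lambda)$ be the following problem: given a finite knowledge base, promised to be in $\Lambda$, and a conditional, decide whether the conditional holds in every $\lm$-minimal model. The vocabulary is that of the input.

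\begin{theorem}\label{thm:complexity}
If $\Lambda$ has a coherent operator, then $\textsc{MinEnt}(\Lambda)$ is in $\PNP$. Otherwise it is $\Pi^p_2$-complete.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:complexity}.
\end{proof}

So, unless the polynomial hierarchy collapses, the conditions of Theorem~\ref{thm:exist} hold exactly when LM-minimal reasoning reduces in polynomial time to classical entailment checks.

The translation in Proposition~\ref{prop:ptl} need not be efficient, so PTL in its own syntax needs a separate argument. It is a symbolic version of the layer-by-layer construction in~\cite{BCMV19}, for which an exponential time bound is given there.

\begin{proposition}\label{prop:algo}
LM-entailment from a finite PTL knowledge base can be decided in polynomial time with $O((m+1)^2)$ classical entailment checks, where $m$ is the number of occurrences of $\typ$ in the knowledge base and the query.
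\end{proposition}
\begin{proof}
Let $\kappa$ be the conjunction of the knowledge base, and let $\mathcal B$ be the set of all $\beta$ such that $\typ\beta$ occurs in $\kappa$ or in the query. For $B\subseteq\mathcal B$, obtain the propositional sentence $\chi^B$ from $\chi$ by recursively replacing $\typ\beta$ with $\bot$ if $\beta\in B$, and with $\beta^B$ otherwise. If $B$ consists of the members of $\mathcal B$ that hold somewhere strictly below $v$, then $\chi$ holds at $v$ iff $v$ satisfies $\chi^B$. Put $B_0=\emptyset$ and
\[
L_i=\kappa^{B_i}\wedge\bigwedge_{j<i}\neg\kappa^{B_j},\qquad
B_{i+1}=B_i\cup\{\beta\in\mathcal B\mid L_i\wedge\beta^{B_i}\text{ is satisfiable}\}.
\]
By induction, $L_i$ is the set of all valuations that may follow the layers $L_0,\dots,L_{i-1}$ in a model. If $L_0$ is empty, there is no model. Otherwise the sets before the first empty $L_i$ form the LM-minimum. If $B_{i+1}=B_i$, then $L_{i+1}$ is empty, so there are at most $m+1$ layers. The query $\chi$ is entailed iff each layer $L_i$ classically entails $\chi^{B_i}$.
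\end{proof}

\section{Making sense of the classification}\label{sec:sense}

The one postulate of Booth et al.\ that LM-entailment fails in PTL is \emph{Strict Entailment} ({\bf P8}). It is {\bf P9} required of all knowledge bases. The proof of Theorem~\ref{thm:exist} shows where it can be kept.

\begin{corollary}
A language has a coherent operator satisfying {\bf P8} iff it is expressible in $\Ls$.
\end{corollary}
\begin{proof}
Under {\bf P8}, every world possible in $M^X$ or $M^Y$ is possible in $T$. So $t(0,n)=n$, and $0$ is long. Conversely, if models are closed under merges, then LM-entailment satisfies {\bf P8} by Lemma~\ref{lem:merge}.
\end{proof}

A coherent operator faced with two mirror-image models can continue along both at once, or it can eventually stop and declare the remaining situations impossible. In $\Ls$ it continues. In $\Lh$ it stops, and this is why LM-entailment in PTL can produce new hard facts. In $\Lg$ it stops if the two models disagree about the normal situations, and continues otherwise.

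Booth et al.\ read their impossibility result as evidence that PTL supports several forms of entailment. Theorem~\ref{thm:ptl} says what any alternative to LM-entailment must give up: Single Model, or else one of Inclusion, Cumulativity, Conditional Strict Entailment and Symmetry. It also shows that agreement with rational closure ({\bf P7} in~\cite{BCMV19}) and Typical Entailment ({\bf P10}) need not be postulated. LM-entailment satisfies both~\cite{BCMV19}, so they follow from our five postulates.

Some postulate beyond those of~\cite{BCMV19} is necessary for uniqueness.

\begin{example}\label{ex:nosym}
Let $z,a,b,c$ be the valuations of two atoms. Order the ranked interpretations linearly by preferring a larger bottom layer, then more possible valuations, then a smaller sum of finite ranks, and finally by a fixed enumeration. Select the first model of each satisfiable PTL knowledge base.

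This operator satisfies {\bf P1}, {\bf P2} and {\bf P6}. For a set of conditionals it selects the rational closure, which is pointwise least by Lemma~\ref{lem:merge}. It always selects the same bottom layer as LM-entailment. It therefore satisfies {\bf P1}--{\bf P7}, {\bf P9} and {\bf P10}, the postulates established for LM-entailment in~\cite{BCMV19}. Now take
\[
\KB=\{\typ\top\to z,\ \ c\to\neg\typ(b\vee c),\ \ c\to\typ(a\vee c)\}.
\]
Its LM-minimum is $(z,\{a,b\})$, but the operator prefers the model $(z,b,\{a,c\})$.
\end{example}

The other four postulates of Theorem~\ref{thm:ptl} are also needed for PTL with at least two atoms. Each operator below differs from LM-entailment and satisfies all the postulates except the one named.
\begin{itemize}
\item {\bf P1}: select the one-layer interpretation consisting of all valuations that are possible in some model.
\item {\bf P2}: select the LM-minimum if $\KB$ is equivalent to a set of conditionals, and only its bottom layer otherwise.
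\item {\bf P6}: entail exactly the sentences true in all models.
\item {\bf P9}: always select only the bottom layer of the LM-minimum.
\end{itemize}

\section{Related work}\label{sec:related}

The closest work is that of Booth et al.~\cite{BCMV19}. We take from it four postulates, the order $\lm$ and the definition of LM-entailment. They constructed the LM-minimum for PTL knowledge bases in normal form, and verified that LM-entailment satisfies those postulates. Paterson-Jones, Casini and Meyer~\cite{PCM20} introduced BKLM, showed that it is more expressive than PTL, and studied its entailment problem. Booth and Paris~\cite{BP98} extended rational closure to negated conditionals. Merges are a variant, allowing for respacing, of the ranked unions used in~\cite[Appendix~A]{BCMV19}. Each of these works studies a particular language, whereas Theorems~\ref{thm:exist}, \ref{thm:unique} and~\ref{thm:complexity} range over all substitution-closed languages between the conditionals and BKLM.

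Rational closure has been characterised through a preference between consequence relations~\cite{LM92}, through minimal ranks~\cite{Pearl90,GGOP15}, and through maximum entropy~\cite{HP03}. Lehmann and Magidor~\cite{LM92} showed that it is cumulative and invariant under renaming. We know of no earlier proof that structural postulates of this kind determine it. Lexicographic closure~\cite{Lehmann95} escapes Theorem~\ref{thm:ptl} because it distinguishes equivalent knowledge bases, which Lemma~\ref{lem:choice} forbids.

Invariance postulates themselves are well established. Jaeger~\cite{Jaeger96} studied representation independence for non-monotonic inference, and Weydert~\cite{Weydert03} discussed the tension between invariance principles and inheritance by exceptional subclasses. Booth and Varzinczak~\cite{BV21} used representation independence in an impossibility result for inference under disjunctive rationality. Heyninck et al.~\cite{HBMS25} compare notions of equivalence and language independence for inference from conditionals. Our postulates {\bf P11}, {\bf P11'} and {\bf P12} belong to this tradition.

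Several proof ideas come from other areas. The proof of Theorem~\ref{thm:ptl} enlarges a problem to a symmetric one and then shrinks it back. This is the pattern of Nash's characterisation of his bargaining solution~\cite{Nash50}, with Cumulativity in the role of independence of irrelevant alternatives. Classifying languages by the operations that preserve their models, and finding those operations from a generic instance, is the algebraic method of constraint satisfaction~\cite{JCG97}. Closure under pointwise minimum is one of the tractable cases in Bodirsky and K\'ara's classification of temporal constraints~\cite{BK10}. Support rules adapt the clausal description of that case~\cite{BCW14} to the distinguished ranks $0$ and $\infty$. The marked elements in Lemma~\ref{lem:key} form a standard Sidon set. Finally, the $\PNP$ upper bound is known for rational closure itself~\cite{LM92,EL00}.

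\section{Conclusion}\label{sec:concl}

We have determined which substitution-closed Boolean extensions of the conditional language have a coherent consequence operator. They are the languages expressible in $\Ls$, $\Lh$ or $\Lg$. On each of them, Conservativity leaves LM-entailment as the only coherent operator, and it can be computed with polynomially many classical checks. On all other such languages, reasoning from LM-minimal models is $\Pi^p_2$-complete. For PTL, we have answered the representation question and the computational question of Booth et al.\ in the case of LM-entailment.

Our existence and uniqueness theorems assume the Single Model postulate. They do not characterise the PT-entailment of~\cite{BCMV19}, which gives it up, and we leave open which languages become available when only the conditional consequences are required to be rational. It would also be useful to know whether similar postulates single out an entailment relation for description logics with typicality, where roles restrict the symmetries on which our proofs rely.

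\appendix

\section{Proofs for Section~\ref{sec:three}}

We use two observations about history rules. First, the truth of $\beta\prec(\alpha\vee\delta)$ in $R$ depends only on the layers strictly below $R(\alpha)$. Indeed, it says that $\beta$ occurs in one of those layers and that $\delta$ does not occur as early.

Second, let $L=(L_0,\dots,L_{k-1})$ be a possibly empty sequence of layers not containing $v$. Let $\psi_{L,v}$ be the conjunction of those comparisons $u\prec(v\vee u')$, for $u,u'\in\U$, and of those negations of such comparisons, that hold in $(L_0,\dots,L_{k-1},\{v\})$. An interpretation in which $v$ is possible satisfies $\psi_{L,v}$ iff its layers below $v$ are exactly $L$. The comparisons with $u'=v$ fix which valuations lie below $v$, and the others fix their order.

\subsection{Proof of Proposition~\ref{prop:pres}}\label{app:pres}

\noindent\textbf{1. Support rules.} Let $R$ and $S$ satisfy a support rule, and consider the minimum of two spacings. Its least value on $\alpha$ is attained by one of them, say that of $R$. Passing from this spacing to the minimum keeps the values of $\alpha$, $\top$ and $\bot$, and does not raise those of $\beta,\gamma,\eta,\zeta$. So a disjunct true in $R$ is true in the merge.

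Conversely, let $\cl$ be closed under merges and let $T\notin\cl$. It suffices to find a support rule true throughout $\cl$ and false in $T$. For $v$ possible in $T$, let $\rho_v$ be the support rule with $\alpha=v$ and
\begin{align*}
\beta&=\{u\mid T(u)\geq T(v)\}, & \gamma&=\{u\mid T(u)>T(v)\},\\
\eta&=\{u\mid T(u)=\infty\}, & \zeta&=\{u\mid T(u)>0\}.
\end{align*}
It is false in $T$. We show that any $M$ violating $\rho_v$ has a spacing that is pointwise at least $T$ and agrees with $T$ at $v$.

As $\gamma\preceq v$ fails, $M(v)$ is finite. If $T(v)=0$, then $M(v)=0$ because $\beta\prec v$ fails. If $T(v)>0$, then $M(v)>0$ because $\zeta\preceq\top$ fails. So we may send $M(v)$ to $T(v)$, send the positive ranks below $M(v)$ into the interval $(T(v)-1,T(v))$, and send the ranks above $M(v)$ beyond all finite values of $T$. The four failed disjuncts show that this spacing is at least $T$:
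\begin{itemize}
\item if $M(u)=0$, then $T(u)=0$;
\item if $0<M(u)<M(v)$, then $T(u)\leq T(v)-1$;
\item if $M(u)=M(v)$, then $T(u)\leq T(v)$;
\item if $M(v)<M(u)<\infty$, then $T(u)$ is finite.
\end{itemize}
If every $\rho_v$ were violated by a member of $\cl$, then $T$ would be the minimum of finitely many spacings of members of $\cl$. The minimum of two spacings is a spacing of a merge, so induction would give $T\in\cl$. Hence some $\rho_v$ holds throughout $\cl$.

\medskip
\noindent\textbf{2. History rules.} Let $N$ be the $k$-join of two models $R$ and $S$ of $\psi\to(\gamma\preceq\alpha)$. If $\alpha$ is impossible in $N$, the consequent holds. Otherwise $N(\alpha)=i\leq k$, and one of the two models, say $R$, has $R(\alpha)=i$. Since $N$ and $R$ have the same layers below $i$, they agree on $\psi$. If $\psi$ holds, then $R(\gamma)\leq i$, and so $N(\gamma)\leq i$.

Conversely, let $\cl$ be closed under joins, and hence under truncation, and let $T\notin\cl$. Take the least $k$ with $T[k+1]\notin\cl$, and put $L=(T_0,\dots,T_{k-1})$. The sets $H$ with $(T_0,\dots,T_{k-1},H)\in\cl$ are closed under binary unions, and $T_k$ is not one of them. So some $v\in T_k$ lies in no such $H\subseteq T_k$. The history rule
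\[
\psi_{L,v}\to(\neg T_{\leq k}\preceq v)
\]
fails in $T$. A member $M$ of $\cl$ violating it would begin with $L$ and have $v\in M_k\subseteq T_k$. Since $M[k+1]\in\cl$, this contradicts the choice of $v$.

\medskip
\noindent\textbf{3. Guarded rules.} A rule of the first form depends only on the bottom layer, and is preserved by unions of bottom layers. It is therefore preserved by both operations. A rule of the second form holds in every one-layer interpretation, since there $\top\prec\alpha$ makes $\alpha$ impossible and $\gamma\preceq\alpha$ true. Its antecedent depends only on the bottom layer, and its consequent is equivalent to a support rule. So it too is preserved by both operations.

Conversely, let $\cl$ have the two closure properties and let $T\notin\cl$. The bottom layers of members of $\cl$ are exactly the sets $H$ with $(H)\in\cl$, and they are closed under binary unions. If $(T_0)\notin\cl$, then some $v\in T_0$ lies in no such $H\subseteq T_0$. The rule $(v\preceq\top)\to(\neg T_0\preceq\top)$ then holds throughout $\cl$ and fails in $T$.

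Suppose $(T_0)\in\cl$. The members of $\cl$ with bottom layer $T_0$ are closed under merges. By part~1, they all satisfy some $\rho_v$. We have $v\notin T_0$, as otherwise $(T_0)$ would violate $\rho_v$. Let $\psi$ say that the bottom layer is $T_0$. The disjunct $\zeta\preceq\top$ of $\rho_v$ is false whenever $\psi$ holds. So the guarded rule with antecedent $\psi\wedge(\top\prec v)$ and with the other three disjuncts of $\rho_v$ as consequent holds throughout $\cl$ and fails in $T$. \qed

\subsection{Proof of Proposition~\ref{prop:ptl}}\label{app:ptl}

By induction on PTL sentences, truth at a possible valuation $v$ depends only on $v$ and the sequence of layers below it. So every PTL knowledge base is equivalent to a set of prohibitions. The prohibition $(L;v)$ is expressed by the history rule $\psi_{L,v}\to(\bot\preceq v)$.

It remains to express a history rule $\psi\to(\bot\preceq\alpha)$ in PTL. Write ${\downarrow}\chi$ for $\neg\typ(\alpha\vee\chi)$. At a valuation satisfying $\typ\alpha$, it says that $\chi$ holds somewhere strictly below. Obtain $\psi'$ from $\psi$ by replacing each comparison $\beta\prec(\alpha\vee\delta)$ with
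\[
{\downarrow}\beta\ \wedge\ \neg{\downarrow}\big(\delta\wedge\typ(\beta\vee\delta)\big).
\]
At a valuation satisfying $\typ\alpha$, the first conjunct says that $\beta\prec\alpha$. Given this, the second says that $\beta\prec\delta$. Hence the rule is equivalent to $\typ\alpha\to\neg\psi'$. \qed

\section{Proof of Theorem~\ref{thm:complexity}}\label{app:complexity}

\subsection{Upper bounds}

Let $\theta_0=\top$, and let $\theta_1,\dots,\theta_m$ list the sentences $\alpha$ and $\alpha\wedge\neg\beta$ for all conditionals $\alpha\tw\beta$ occurring in the input. The \emph{profile} of $R$ is the ranking $\rho$ of $\{0,\dots,m\}$ induced by $j\mapsto R(\theta_j)$. By~\eqref{eq:cond}, it determines the truth of the knowledge base and of the query. Keeping only one valuation of least rank for each possible $\theta_j$ preserves the profile. So deciding whether $\rho$ is the profile of a model is in NP.

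If $\rho$ is the profile of $R$, define
\[
R^\rho(v)=\max\{\rho(j)\mid v\Vdash\theta_j\}.
\]
Then $R^\rho\leq R$ pointwise. Also $R^\rho(\theta_j)=\rho(j)$: the inequality $\geq$ is immediate, and if $\rho(j)$ is finite then a $\theta_j$-valuation of least $R$-rank attains it. So $R^\rho$ is a ranked interpretation with profile $\rho$. For two profiles $\rho$ and $\rho'$, these facts give
\[
R^\rho_{\leq i}\supseteq R^{\rho'}_{\leq i}\quad\text{iff}\quad\rho_{\leq i}\supseteq\rho'_{\leq i}.
\]
Hence $R^\rho\lm R^{\rho'}$ iff $\rho\lm\rho'$. The minimal models are therefore exactly the $R^\rho$ with $\rho$ minimal among the profiles of models.

To refute an entailment, guess a profile of a model that violates the query, and check with a coNP oracle that it is minimal. This gives membership in $\Pi^p_2$ for every language.

If $\Lambda$ has a coherent operator and the knowledge base is satisfiable, then by Theorem~\ref{thm:exist} there is a least profile. Encode profiles by concatenating the characteristic vectors of their layers $0,\dots,m$. The least profile has the lexicographically greatest code, so it can be found bit by bit with $(m+1)^2$ NP queries. One further query tests satisfiability. This gives membership in $\PNP$.

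\subsection{Lower bound}

Suppose $\Lambda$ has no coherent operator. By Theorem~\ref{thm:exist}, some finite satisfiable $\KB_0\subseteq\Lambda$ has no LM-minimum. Starting from the empty sequence, consider the next layers of the models that begin with the layers chosen so far, counting $\emptyset$ for a model that ends there. As long as one of these sets contains all the others, choose it. It is never empty, for then we would have built an LM-minimum. So we reach layers $L_0,\dots,L_{k-1}$ after which the family $\mathcal A$ of maximal next layers has at least two members, all non-empty. Fix $A\in\mathcal A$, and put $B=L_{<k}$.

We reduce from the $\Pi^p_2$-complete problem of deciding the truth of $\forall x_1\dots x_n\,\exists\bar y\,\varphi$, with $n\geq1$. The vocabulary consists of $\bar x$, $\bar y$, $n$ disjoint copies of the vocabulary of $\KB_0$, and two further atoms. Over the last two, choose satisfiable sentences $e_0,e_1,e_2$ that are exclusive and exhaustive. Write $u_j$ for the part of a valuation on the $j$-th copy. Let $\KB$ consist of the $n$ copies of $\KB_0$ and the conditionals
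\begin{align*}
&(e_1\wedge x_j)\after(u_j=a) &&\text{for } j\leq n,\ a\in A,\\
&(e_1\wedge\neg x_j)\after(u_j\notin B\cup A) &&\text{for } j\leq n,\\
&e_2\after e_1 .
\end{align*}
The query is $e_2\after(e_1\wedge\varphi)$. As $\KB_0$ is fixed, the construction takes polynomial time, and $\KB\subseteq\Lambda$.

\smallskip
\noindent\emph{The layers up to $k$.} For $i<k$, let $G_i$ be the set of $e_0$-valuations with $u_j\in L_{\leq i}$ for all $j$. For $\bar A=(A_1,\dots,A_n)\in\mathcal A^n$, let $G_{\bar A}$ be the set of $e_0$-valuations with $u_j\in B\cup A_j$ for all $j$. Say that $M$ has \emph{type} $\bar A$ if $M_{\leq i}=G_i$ for $i<k$ and $M_{\leq k}=G_{\bar A}$.

There is a model of each type. Take models $R^j$ of $\KB_0$ beginning with $L_0,\dots,L_{k-1},A_j$. Give each $e_0$-valuation the rank $\max_jR^j(u_j)$, and make all other valuations impossible. The restriction to the $j$-th copy is $R^j$, and the added conditionals hold vacuously.

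Conversely, let $i\leq k$, and let $M$ be a model with $M_{\leq l}=G_l$ for all $l<i$. No valuation below rank $i$ has $u_1\notin B$, so the added conditionals allow only $e_0$-valuations in $M_i$. The restriction of $M$ to the $j$-th copy begins with $L_0,\dots,L_{i-1}$. The new values of $u_j$ in $M_i$, if there are any, form its next layer. Hence $M_{\leq i}\subseteq G_i$ if $i<k$, and $M_{\leq k}\subseteq G_{\bar A}$ for some $\bar A$ if $i=k$.

By induction, every minimal model has a type. The sets $G_{\bar A}$ are pairwise incomparable, so a minimal model below a model of type $\bar A$ also has type $\bar A$. Thus every type occurs among the minimal models.

\smallskip
\noindent\emph{The next two layers.} Let $M$ be a minimal model of type $\bar A$. Let $\bar x^*$ be the assignment that makes $x_j$ true iff $A_j=A$. An $e_1$-valuation of rank $k+1$ can make $x_j$ true only if $A\subseteq A_j$, and false only if $A_j\not\subseteq A$. As $\mathcal A$ is an antichain, these conditions mean $A_j=A$ and $A_j\neq A$, respectively. So such a valuation agrees with $\bar x^*$.

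Conversely, let $w$ be an $e_1$-valuation that agrees with $\bar x^*$ and has $u_j\in B\cup A_j$ for all $j$, with arbitrary values on $\bar y$. Lowering $w$ to rank $k+1$ changes no restriction to a copy, since each of its $u_j$ already occurs at rank at most $k$. It also preserves the added conditionals: the valuations required below $w$ are present, and lowering $w$ deprives no other valuation of one below it. By minimality, $M(w)=k+1$. The same argument shows that the $e_2$-valuations with $u_j\in B\cup A_j$ for all $j$ have rank $k+2$, and no $e_2$-valuation can be lower.

The query therefore holds in $M$ iff $M(e_1\wedge\varphi)=k+1$, that is, iff $\exists\bar y\,\varphi(\bar x^*,\bar y)$. Since $|\mathcal A|\geq2$, every assignment to $\bar x$ arises as $\bar x^*$ for some minimal model. So the query holds in all minimal models iff $\forall\bar x\,\exists\bar y\,\varphi$ is true. \qed

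\end{document}
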